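# A Short Proof of the Error Bound for Novel Class Detection Under Distribution Shift

Claude

*Autonomous unpublished manuscript*

## Abstract

This note gives a short proof of the guarantee of Wald and Saria for detecting a novel class by constrained learning. Both parts of their theorem come from one two-sided estimate of the target risk. The only external result used in the proof is McDiarmid's inequality.

The theorem is false as printed, and we prove it with two corrections. Its first part lacks a factor of 2. Its second part needs control of the shift on slightly more frequent events than the assumption covers. Counterexamples show that neither problem can be removed by a better proof. With the second correction we recover the stated generalization bound with its exact constants and half the failure probability.

## 1 INTRODUCTION

A deployed model may meet a class that was absent from its training data, while the familiar classes also change in distribution. For instance, a hospital may see a new disease just as its usual mix of patients shifts. The paper *Discovering Novel Subgroups Under Distribution Shift With Constrained Learning*, published in revised form as Wald and Saria [2023], proposes to flag as much new data as possible while flagging at most a fraction $\beta$ of the old data. Its main result, Theorem 3.3, bounds the error of this rule when events that used to be rare do not become common.

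Our aim is to prove that guarantee as directly as possible, from known ingredients. The risk decomposition we start from also opens the original proof [Wald and Saria, 2023, supplement, Lemma A.1]. Its version without shift is standard in learning from positive and unlabelled data [du Plessis et al., 2014]. Comparing a constrained empirical optimum with a feasible competitor is the usual argument in Neyman–Pearson classification [Cannon et al., 2002, Scott and Nowak, 2005], which Blanchard et al. [2010] applied to novelty detection. More recently, Chaudhari et al. [2026] cite the bound and turn to overparameterized linear models. We know of no proof of the bound other than the original one.

The note contributes the following:

- **A direct proof.** The original argument turns the risk decomposition into a one-sided surrogate for the risk. We keep both sides of the estimate. The first part of the theorem is then its upper half, and the second part follows by subtracting the estimate at two classifiers.
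- **A correct statement.** We refute both printed inequalities, and show that no algorithm meets the printed guarantee under the printed hypotheses. We prove a valid bound under exactly those hypotheses, and give three conditions under which it implies the printed generalization bound verbatim.

## 2 PROBLEM SETTING

We observe $n_{\mathcal S}$ i.i.d. points from a source distribution $P_{\mathcal S}$, and $n_{\mathcal T}$ i.i.d. points from a target distribution
$$P_{\mathcal T}=(1-\alpha)P_{\mathcal T,0}+\alpha P_{\mathcal T,1},\qquad \alpha\in[0,1].$$
Here $P_{\mathcal T,0}$ describes the familiar classes after the shift, and $P_{\mathcal T,1}$ describes the novel class. Let $\mathcal H$ be a class of measurable functions $\mathcal X\to\{0,1\}$. As usual, suprema over $\mathcal H$ are assumed measurable.

Write $Ph=\mathbb E_{\mathbf x\sim P}[h(\mathbf x)]$. The false positive rate, recall and target risk of $h$ are
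$$\beta(h)=P_{\mathcal S}h,\qquad \alpha(h)=P_{\mathcal T}h,\qquad R_{\mathcal T}(h)=(1-\alpha)P_{\mathcal T,0}h+\alpha(1-P_{\mathcal T,1}h).$$
Let $h^*$ minimize $R_{\mathcal T}$ over $\mathcal H$. With $\hat\beta(h)$ and $\hat\alpha(h)$ denoting sample averages, the learning rule returns
$$\hat h\in\arg\max\{\hat\alpha(h):h\in\mathcal H,\ \hat\beta(h)\le\beta\}.\tag{1}$$

**Shift on rare events.** We abbreviate the divergence $d_{\mathcal H,b}(P_{\mathcal S}\|P_{\mathcal T,0})$ of the source paper by
$$d(b)=\sup_{g\in\mathcal H:\ \beta(g)\le b}2\,\big|P_{\mathcal S}g-P_{\mathcal T,0}g\big|.$$
It is nondecreasing in $b$.

**Sampling error.** The source paper takes its Rademacher complexity from Bartlett and Mendelson [2002]. We use their normalization, in which classifiers are coded as $\pm1$. With $\tilde h=2h-1$ and independent uniform signs $\sigma_i$,
$$\mathfrak R_{n,P}(\mathcal H)=\mathbb E\sup_{h\in\mathcal H}\Big|\frac2n\sum_{i=1}^n\sigma_i\tilde h(\mathbf x_i)\Big|,\qquad \mathbf x_i\overset{\text{i.i.d.}}{\sim}P.$$
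For $\delta\in(0,1)$ and $\mathcal D\in\{\mathcal S,\mathcal T\}$, put
$$\Delta_{\mathcal D}=\frac{\mathfrak R_{n_{\mathcal D},P_{\mathcal D}}(\mathcal H)}2+\sqrt{\frac{\ln(1/\delta)}{2n_{\mathcal D}}}.$$

### 2.1 NECESSARY CORRECTIONS TO THE STATEMENT

In this notation, Theorem 3.3 of the source paper makes two claims. The first is that every $h\in\mathcal H$ satisfies
$$R_{\mathcal T}(h)\le\alpha-\alpha(h)+(1-\alpha)\big[\beta(h)+d(\beta(h))\big].\tag{2}$$
The second is that under the hypotheses
$$\beta\ge\beta(h^*)+\Delta_{\mathcal S},\qquad d(\beta)\le\varepsilon_{\rm shift},\tag{3}$$
we have, with probability at least $1-4\delta$,
$$R_{\mathcal T}(\hat h)\le R_{\mathcal T}(h^*)+4\varepsilon_{\rm shift}+2(\beta-\beta(h^*))+2\Delta_{\mathcal S}+2\Delta_{\mathcal T}.\tag{4}$$
The last two terms are exactly the Rademacher and confidence terms of its Equation (6).

Neither claim holds in general. The next proposition is proved in Appendix A.2 and plays no part in the proof of the error bound.

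**Proposition 2.1.**

1. *Inequality (2) fails whenever $P_{\mathcal S}=P_{\mathcal T,0}$, $\alpha<1$ and $\beta(h)>0$.*
2. *For every $\delta\in(0,1)$ there are problems satisfying (3) on which rule (1) violates (4) with probability arbitrarily close to $1/2$.*
3. *There is a $\delta\in(0,1)$ such that every learning algorithm violates (4) with probability greater than $4\delta$ on some problem satisfying (3).*

The second claim fails because the rule constrains only the *empirical* false positive rate. The true rate of $\hat h$ may lie just above $\beta$, and there (3) says nothing about the shift.

## 3 A TWO-SIDED RISK ESTIMATE AND AN ERROR BOUND

We can now state the corrected theorem, whose proof is in Appendix A.1. It keeps the original learning rule and the original hypotheses.

**Theorem 3.1.** *For every novel class detection problem the following hold.*

- *Every $h\in\mathcal H$ satisfies*
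$$\Big|R_{\mathcal T}(h)-\big[\alpha-\alpha(h)+2(1-\alpha)\beta(h)\big]\Big|\le(1-\alpha)\,d(\beta(h)).\tag{5}$$
*In particular, $R_{\mathcal T}(h)\le\alpha-\alpha(h)+(1-\alpha)[2\beta(h)+d(\beta(h))]$.*

- *Assume (3). With probability at least $1-2\delta$, problem (1) has a solution, and every solution satisfies $\beta(\hat h)\le\beta+\Delta_{\mathcal S}$ and*
$$R_{\mathcal T}(\hat h)\le R_{\mathcal T}(h^*)+(1-\alpha)\Big[\varepsilon_{\rm shift}+d(\beta(\hat h))+2(\beta-\beta(h^*))+2\Delta_{\mathcal S}\Big]+2\Delta_{\mathcal T}.\tag{6}$$

Equation (5) says that, up to the shift, the risk is an affine function of two observable rates. The objective of (1) controls one rate and the constraint controls the other, which gives (6). Without shift, (5) is an identity, so the coefficient 2 cannot be lowered.

### 3.1 RECOVERING THE PRINTED BOUND

Inequality (6) implies (4) whenever $d(\beta(\hat h))\le3\varepsilon_{\rm shift}$. This is automatic when $\beta(\hat h)\le\beta$. The following corollary, proved in Appendix A.3, gives conditions that do not refer to $\hat h$.

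**Corollary 3.2.** *Assume (3). The printed bound (4) holds with probability at least $1-2\delta$ in each of these cases.*

- *(a) $d(\beta+\Delta_{\mathcal S})\le3\varepsilon_{\rm shift}$. In particular, it suffices to make the original shift assumption at level $\beta+\Delta_{\mathcal S}$.*
- *(b) $P_{\mathcal S}$ has no atoms, and $2|P_{\mathcal S}(B)-P_{\mathcal T,0}(B)|\le\varepsilon_{\rm shift}$ for every measurable $B$ with $P_{\mathcal S}(B)\le\beta$.*
- *(c) $\beta\ge\beta(h^*)+2\Delta_{\mathcal S}$, and rule (1) is run with threshold $\beta-\Delta_{\mathcal S}$.*

**Takeaways from Corollary 3.2.** Case (a) is the direct repair. If the original assumption is made at level $\beta+\Delta_{\mathcal S}$, then (6) also improves $4\varepsilon_{\rm shift}$ to $2(1-\alpha)\varepsilon_{\rm shift}$. Case (b) uses the divergence over measurable sets from footnote 3 of the source paper, and needs no change of level. Case (c) tightens the empirical constraint, as Rigollet and Tong [2011] do in Neyman–Pearson classification.

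## 4 DISCUSSION, LIMITATIONS AND FUTURE WORK

The guarantee rests on one identity and one deviation bound per sample. The simplification is one of structure and introduces no new technique: because the estimate is two-sided, no surrogate risk has to be defined and then related back to $R_{\mathcal T}(h^*)$.

We have not proved the theorem literally as printed, since Proposition 2.1 rules that out. Our comparison with the original proof is based on its outline in the source paper and on the opening of the published supplement; we did not have the rest of the supplement. Any other valid uniform deviation bounds may replace $\Delta_{\mathcal S}$ and $\Delta_{\mathcal T}$ in the proof. It would be natural to try variance-sensitive bounds when $\beta$ is small.

## A PROOFS

### A.1 PROOF OF THEOREM 3.1

**The risk estimate.** Adding the definitions of $R_{\mathcal T}(h)$ and $\alpha(h)$ cancels the novel class:
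$$R_{\mathcal T}(h)+\alpha(h)=\alpha+2(1-\alpha)P_{\mathcal T,0}h.$$
Taking $g=h$ in the definition of $d$ gives $|2P_{\mathcal T,0}h-2\beta(h)|\le d(\beta(h))$. This proves (5).

**Sampling error.** This step is the standard symmetrization argument [Bartlett and Mendelson, 2002], included for completeness. Let $Z=\sup_h|\frac1n\sum_i h(\mathbf x_i)-Ph|$ for an i.i.d. sample from $P$, and let $(\mathbf x_i')$ be an independent copy of the sample. Jensen's inequality, the exchangeability of $\mathbf x_i$ and $\mathbf x_i'$, and the triangle inequality give, in turn,
$$\mathbb EZ\le\mathbb E\sup_h\Big|\frac1n\sum_i\big(h(\mathbf x_i)-h(\mathbf x_i')\big)\Big|=\mathbb E\sup_h\Big|\frac1{2n}\sum_i\sigma_i\big(\tilde h(\mathbf x_i)-\tilde h(\mathbf x_i')\big)\Big|\le\frac{\mathfrak R_{n,P}(\mathcal H)}2.$$

McDiarmid's inequality [1989] states that if a function $Z$ of $n$ independent variables changes by at most $1/n$ when any one variable is changed, then $\Pr(Z>\mathbb EZ+t)\le e^{-2nt^2}$ for all $t>0$. Our $Z$ has this property. Apply it to each sample with $t=\sqrt{\ln(1/\delta)/(2n)}$. With probability at least $1-2\delta$,
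$$|\hat\beta(h)-\beta(h)|\le\Delta_{\mathcal S}\quad\text{and}\quad|\hat\alpha(h)-\alpha(h)|\le\Delta_{\mathcal T}\qquad\text{for all }h\in\mathcal H.$$

**The error bound.** On this event $\hat\beta(h^*)\le\beta(h^*)+\Delta_{\mathcal S}\le\beta$, so $h^*$ is feasible for (1). A maximizer exists because $\hat\alpha$ takes finitely many values. Any maximizer has $\hat\alpha(\hat h)\ge\hat\alpha(h^*)$ and $\hat\beta(\hat h)\le\beta$, hence
$$\alpha(h^*)-\alpha(\hat h)\le2\Delta_{\mathcal T},\qquad\beta(\hat h)\le\beta+\Delta_{\mathcal S}.\tag{7}$$
The upper half of (5) at $\hat h$ and the lower half at $h^*$ give
$$R_{\mathcal T}(\hat h)-R_{\mathcal T}(h^*)\le\alpha(h^*)-\alpha(\hat h)+(1-\alpha)\Big[2\beta(\hat h)-2\beta(h^*)+d(\beta(\hat h))+d(\beta(h^*))\Big].$$
Substituting (7) and $d(\beta(h^*))\le d(\beta)\le\varepsilon_{\rm shift}$ yields (6). ∎

### A.2 PROOF OF PROPOSITION 2.1

**Part 1.** If $P_{\mathcal S}=P_{\mathcal T,0}$ then $d(\beta(h))=0$. By (5), $R_{\mathcal T}(h)$ exceeds the right side of (2) by exactly $(1-\alpha)\beta(h)$. For example, with $h\equiv1$ and $\alpha=1/2$, inequality (2) reads $1/2\le0$.

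For the other two parts let $\mathcal X=\{1,2,3\}$, $\alpha=1/2$, $\varepsilon_{\rm shift}=0$ and $n_{\mathcal S}=n_{\mathcal T}=n\to\infty$. Distributions are written as vectors. Each class has two elements, and $\mathbb E|\sum_i\sigma_i|\le\sqrt n$, so $\mathfrak R_{n,P}(\mathcal H)\le4/\sqrt n$ and $\Delta_{\mathcal S},\Delta_{\mathcal T}\to0$.

**Part 2.** Let $\beta=1/10$ and $p=\beta+1/n$. Take
$$P_{\mathcal S}=(1-p,p,0),\qquad P_{\mathcal T,0}=(0,1,0),\qquad P_{\mathcal T,1}=(0,0,1),$$
and let $\mathcal H$ consist of $h^*=\mathbf 1_{\{3\}}$ and $g=\mathbf 1_{\{2,3\}}$. Then $R_{\mathcal T}(h^*)=\beta(h^*)=P_{\mathcal T,0}h^*=0$, while $\beta(g)=p>\beta$. Thus $d(\beta)=0$, and (3) holds for large $n$.

The classifier $g$ is feasible with probability $\Pr(\mathrm{Bin}(n,p)\le np-1)$, which tends to $1/2$ by the central limit theorem. Also $\hat\alpha(g)=1>\hat\alpha(h^*)$, except with probability $2^{-n}$. So the rule returns $g$ with probability tending to $1/2$. But $R_{\mathcal T}(g)=1/2$, whereas the right side of (4) tends to $1/5$. This example does not depend on how the Rademacher complexity is normalized.

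**Part 3.** We use Le Cam's two-point method. Let $n$ be odd, and set
$$\delta=e^{-32},\qquad p=\tfrac12-\tfrac3{\sqrt n},\qquad\beta=\tfrac12+\tfrac2{\sqrt n},\qquad\mathcal H=\{h_1,h_2\},\quad h_j=\mathbf 1_{\{j,3\}}.$$
The first problem is
$$P_{\mathcal S}=(p,1-p,0),\qquad P_{\mathcal T,0}=(0,1-p,p),\qquad P_{\mathcal T,1}=(1-p,0,p).$$
The second is obtained by exchanging the points 1 and 2.

In the first problem $h^*=h_1$, with risk $p/2$ and $\beta(h_1)=P_{\mathcal T,0}h_1=p$. Since $\beta(h_2)=1-p>\beta$, we have $d(\beta)=0$. On the source support $\tilde h_2=-\tilde h_1$, so $\mathfrak R_{n,P_{\mathcal S}}(\mathcal H)\le2/\sqrt n$ and $\Delta_{\mathcal S}\le5/\sqrt n=\beta-p$. Hence (3) holds, and the right side of (4) tends to $1/4$. By symmetry the same is true of the second problem.

The exchange swaps $P_{\mathcal T,0}$ and $P_{\mathcal T,1}$. The two problems therefore have the same $P_{\mathcal T}$, and the two risks of any classifier sum to 1. For large $n$, every possible output thus violates (4) in at least one problem.

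Let $Q_1,Q_2$ be the two laws of the source sample, drawn independently of the target sample. Given the source sample, the output of an algorithm has the same law in both problems. Its two failure probabilities therefore sum to at least
$$\sum_s\min\{Q_1(s),Q_2(s)\}=2\Pr\big(\mathrm{Bin}(n,p)>n/2\big)\longrightarrow2\Phi(-6),$$
where $\Phi$ is the standard normal distribution function. Since $\Phi(-6)>10^{-10}>4e^{-32}$, one of them exceeds $4\delta$ for large $n$. ∎

### A.3 PROOF OF COROLLARY 3.2

**(a)** On the event of Theorem 3.1, $d(\beta(\hat h))\le d(\beta+\Delta_{\mathcal S})\le3\varepsilon_{\rm shift}$. The bracket in (6) is nonnegative, so we may drop the factor $1-\alpha$ to obtain (4).

**(b)** By (3), $\Delta_{\mathcal S}\le\beta$. So if $\beta(g)\le\beta+\Delta_{\mathcal S}$, the set $\{g=1\}$ has source probability at most $2\beta$. Under an atomless probability measure, every measurable set splits into two parts of equal measure (Sierpiński's theorem). Applying the hypothesis to both parts gives $2|P_{\mathcal S}g-P_{\mathcal T,0}g|\le2\varepsilon_{\rm shift}$, so (a) applies.

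**(c)** The threshold $\beta'=\beta-\Delta_{\mathcal S}$ satisfies (3), and $d(\beta'+\Delta_{\mathcal S})=d(\beta)\le\varepsilon_{\rm shift}$. Apply (a) with $\beta'$ in place of $\beta$, and use $\beta'\le\beta$. ∎
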